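# Consistency Without Collapse: The Memorized States of All Noise-Corrected Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward Correction (FC) with the true noise transition matrix $T$ is statistically consistent, yet a model that memorizes under it makes one-hot, miscalibrated predictions. We ask whether another consistent loss could avoid this, and answer by describing the memorized predictions of all consistent losses. With one label per instance, consistency forces a zero coordinate but not a one-hot vector. Under symmetric noise of rate $\rho$ on $K$ balanced classes, the infimum of the calibration error is $\max\{0,\rho-\frac{K-2}{K-1}\}$, against $\rho$ for FC. With repeated labels, for every positive invertible $T$, some consistent polynomial loss matches any high-confidence estimator up to a universal factor in labels and a factor arbitrarily close to $2$ in error. The factor $2$ is optimal. Losses that are convex in the predicted probabilities cannot do this. We construct a matrix on which all smooth convex consistent losses need $\Omega(K/\log K)$ times too many labels, and show that FC never loses more than that order.

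## 1. Introduction

Loss correction is justified by consistency: with unlimited noisy labels, the corrected risk is minimized at the clean posterior. A flexible model, however, can fit the few labels of each instance separately. Feng et al. [1] analyze this *overfitted case*. They show that FC, even with the oracle $T$, sends every prediction to a vertex of the simplex, so that its calibration error equals its error rate. They also observe experimentally that FC recovers as instances receive more labels.

They read this as a limitation of statistically consistent correction. Their analysis concerns one corrected loss, though, and each $T$ has infinitely many consistent ones. This suggests a question:

> *How much of the failure of the ideal correction is forced by its consistency?*

We show that little of it is, and that the obstacle is another property of FC, its convexity in the predicted probability vector. After characterizing memorized predictions geometrically, we give three results:

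1. A **macroscopic analysis** determines which predictions a consistent loss can make after memorizing one label.
2. A **microscopic analysis** of gradients and Hessians gives a label-complexity lower bound for all smooth convex consistent losses at once.
3. A **fundamental analysis** shows that nonconvex consistent losses reach the information limit up to constants, and that the convex lower bound is tight.

## 2. Related Work

**Consistent Losses.** Backward and forward correction are developed in [2, 3]. The representation of proper losses by convex functions [4] was carried over to corrupted labels in [5, 6]. Closest to our framework, Yoshida et al. [7] represent all $T$-proper losses, work with the Bayes risk extended beyond the simplex, and regularize without losing properness. Their aim is to bound the loss from below. We determine where its empirical minimizers can lie and how accurate they can be. Condition (S) below is the power-diagram condition of property elicitation [8].

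**Correction Under Memorization.** Liu [9] and Feng et al. [1] study particular corrections when the labels of an instance are memorized. We know of no earlier result that optimizes the memorized state over all consistent losses.

**Optimal Estimation on Convex Models.** Affine estimators of linear functionals are nearly minimax [10, 11] and can be combined into minimum-distance estimators [12]. We use that construction, and our contribution is to realize it by minimizing a consistent per-label loss with no penalty. Maximum likelihood and least squares are known to be suboptimal on some models [13, 14]. Those examples treat a fixed criterion, whereas our lower bound lets the loss be chosen after seeing $T$ and the sample size.

## 3. Problem Setting and Preliminaries

### 3.1 Problem Formulation

Let $\Delta\subset\mathbb R^K$ be the probability simplex, $c$ its barycenter, $\mathbb A$ its affine hull, and $V=\mathbb A-c$. We write $|\cdot|$ for the Euclidean norm.

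As in the overfitted case of [1], training decouples over instances. We therefore fix an instance, with clean posterior $\eta\in\Delta$ and known matrix $T_{kj}=P(Y^n=j\mid Y=k)$, which may depend on the instance. It receives $m$ independent labels from $T^\top\eta$. Their histogram is $f\in\Delta$.

**Assumption 3.1.** $T$ is invertible and has positive entries.

### 3.2 Learning Objectives

A *loss* is a continuous map $\ell:\Delta\to\mathbb R^K$, where $\ell_j(p)$ is the cost of prediction $p$ on label $j$. A *memorized prediction* is a minimizer of $\langle f,\ell(p)\rangle$ over $p\in\Delta$. Put
$$u(f)=T^{-\top}f\in\mathbb A,\qquad L(p;x)=\langle T^\top x,\ell(p)\rangle\quad(x\in\mathbb A).$$
The empirical risk is $L(p;u(f))$ and the population risk is $L(p;\eta)$.

### 3.3 Risk Correction

A loss is *consistent* if $\eta$ is the unique minimizer of $L(\cdot\,;\eta)$ for every $\eta\in\Delta$. It is *convex*, *smooth* ($C^2$ on $\Delta$) or *polynomial* if every $\ell_j$ is. FC, given by $\ell_j(p)=-\log(T^\top p)_j$, is consistent, smooth and convex.

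A map $D$ from a set of histograms to $\Delta$ is *attainable* if, for every $\alpha>0$, some consistent polynomial loss has all its memorized predictions within $\alpha$ of $D(f)$, for every $f$ in the set.

### 3.4 Evaluation Metrics

ACC is the probability that the top predicted class is the clean label. With confidence $C=\max_kp_k$, the calibration error is $\mathrm{ECE}=\mathbb E\,|P(\text{correct}\mid C)-C|$.

An estimator $\hat p$ is *$(\varepsilon,\delta)$-accurate* if $P_\eta(\|\hat p-\eta\|_\infty\ge\varepsilon)\le\delta$ for all $\eta$. A loss is accurate if its memorized prediction is, however ties are broken.

## 4. Theoretical Analysis of Consistent Losses

### 4.1 Theoretical Framework

**Definition 4.1 (Foot).** Let $G:\mathbb A\to\mathbb R$ be convex. A point $p\in\Delta$ is a *foot* of $u\in\mathbb A$ if $G$ is affine on the segment $[p,u]$.

**Theorem 4.2 (Memorized Predictions Are Feet).**

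(a) For every consistent loss there is a convex $G$ such that the memorized predictions for each $f$ are exactly the feet of $u(f)$. Each such $p$ either equals $u(f)$ or has a class $k$ with $p_k=0>u(f)_k$.

(b) Conversely, let $G$ be convex, and suppose $u(f)$ has a unique foot $D(f)$ for each $f$ in a compact set. Then $D$ is attainable on that set.

The proof is in Appendix A.

**Interpretation.** Consistency fixes the prediction when $f$ is a possible noisy posterior. Otherwise it requires the prediction to lie on the boundary of $\Delta$, but leaves much freedom about where.

### 4.2 Macroscopic Analysis: One Label, One Zero

Let $u^j=u(e_j)$, the $j$-th row of $T^{-1}$.

**Theorem 4.3 (Calibration After Memorization).**

(a) Let $p^1,\dots,p^K\in\Delta$ be distinct. If a consistent loss has unique memorized prediction $p^j$ for each single label $j$, then:

- **(Z)** for each $j$ there is a class $k(j)$ with $p^j_{k(j)}=0>u^j_{k(j)}$;
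- **(S)** there are affine functions $A_1,\dots,A_K$ such that $A_j$ is strictly the largest at both $p^j$ and $u^j$.

Conversely, (Z) and (S) imply that $e_j\mapsto p^j$ is attainable.

(b) Take balanced classes, one label per instance, and symmetric noise of rate $0<\rho<\frac{K-1}{K}$. Over consistent losses shared by all instances,
$$\inf\mathrm{ECE}=\max\Big\{0,\ \rho-\frac{K-2}{K-1}\Big\}.$$
The infimum is approached by polynomial losses with the optimal accuracy $1-\rho$.

(c) In the setting of (b), every convex consistent loss that is invariant under relabeling the classes predicts $e_j$ on label $j$, and has $\mathrm{ECE}=\rho$.

The proof is in Appendix B.

**When Collapse Is Forced.** For $K=2$, one zero determines a vertex, so every consistent loss collapses. For ten classes and 50% noise, changing the loss takes the memorized ECE from $0.5$ to arbitrarily near $0$, at the same accuracy.

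### 4.3 Microscopic Analysis: The Rigidity of Convex Losses

In the coordinates $q=T^\top p$, the empirical gradient of a smooth consistent loss is $H(q)(q-f)$ for a positive semidefinite matrix $H(q)$. Convexity prevents $H$ from changing quickly. Under heavy noise, every convex loss thus behaves like a weighted least-squares projection. We construct a matrix for which no weighting works.

**Theorem 4.4 (A Barrier for All Convex Losses).** Fix $\varepsilon\in(0,\frac14]$. There is $c_\varepsilon>0$ such that, for infinitely many $K$, there are an integer $m_0$ and a symmetric $T$, with $T_{ii}>T_{ij}$ for $j\neq i$, having the following properties.

(a) Some estimator is $(\varepsilon,\frac1{32K})$-accurate with $m_0$ labels.

(b) For every smooth convex consistent loss, at least $K/4$ classes $w$ fail as follows. If $\eta=e_w$ and
$$m_0\le m\le c_\varepsilon\, m_0\,K/\log K,$$
then with probability at least $1/3$, every memorized prediction has $p_w=0$.

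The proof is in Appendix C.

**A Failure of Accuracy.** The clean label here is deterministic and the noisy labels suffice to identify it. The convex loss nevertheless assigns it probability zero.

### 4.4 Fundamental Analysis: The Information Cost of Consistency

**Theorem 4.5 (Consistent Losses Reach the Information Limit).** Let $0<\varepsilon\le\frac14$ and $0<\delta\le\frac1{32K}$. Suppose that some estimator is $(\varepsilon,\delta)$-accurate for $T$ with $m_0$ labels.

(a) For each $\kappa\in(0,1]$, one consistent polynomial loss is $((2+\kappa)\varepsilon,\delta)$-accurate for all $m\ge1600\,\kappa^{-2}m_0$.

(b) FC is $(2\varepsilon,\delta)$-accurate for all $m\ge32\,m_0K/\log K$.

(c) Part (a) is false if $2+\kappa$ is replaced by a constant below $2$, whatever constant multiplies $m_0$.

The proof is in Appendix D.

**Combining the Bounds.** Fix $\varepsilon\le\frac14$ and let $\delta=\frac1{32K}$. Let $m^*$ be the fewest labels with which any estimator is $(\varepsilon,\delta)$-accurate. Let $m_\ell$ be the number from which onward $\ell$ is $(3\varepsilon,\delta)$-accurate. Along the values of $K$ in Theorem 4.4,
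$$\sup_T\ \inf_{\ell\text{ consistent}}\frac{m_\ell}{m^*}\le1600,\qquad 
\sup_T\ \inf_{\substack{\ell\text{ consistent,}\\ \text{smooth, convex}}}\frac{m_\ell}{m^*}=\Theta\Big(\frac K{\log K}\Big).$$
In the worst case, FC is therefore optimal up to constants among smooth convex consistent losses, and that whole class is far from optimal.

## 5. A Worked Example

Take $K=3$ and symmetric noise with $\rho=0.4$, so that $u^1=(2,-\frac12,-\frac12)$. FC has ACC $0.6$ and ECE $0.4$. Let $p^1=(0.6,0,0.4)$, let $p^2,p^3$ be its cyclic shifts, and set
$$G(x)=|x|^2+\max\Big\{0,\ \max_j\big(-|x-p^j|^2-7x_{j+1}\big)\Big\},$$
with indices modulo 3. This is the maximum of $|x|^2$ and three affine functions. At $u^1$ the inner terms equal $0.48$, $-0.52$ and $-20.02$, so the argument of Appendix B shows that $p^j$ is the unique foot of $u^j$. These predictions have ACC $0.6$ and ECE $0$.

On $\Delta$ we have $G(x)=|x|^2$, which generates the Brier loss. The improvement comes entirely from the behavior of the loss at the boundary.

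## 6. Conclusion

Consistency alone causes neither vertex collapse (for $K\ge3$) nor a large waste of labels. Convexity forces the first for class-symmetric losses under symmetric noise, and the second in the worst case.

These results concern global minimizers in the per-instance model of [1]. We do not bound the degree of the polynomial losses or claim that gradient descent finds their minimizers. The matrix in Theorem 4.4 is constructed for the purpose and is close to uniform.

## References

[1] C. Feng et al. Deconstructing the failure of ideal noise correction: A three-pillar diagnosis. arXiv:2603.12997, 2026.

[2] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.

[3] G. Patrini et al. Making deep neural networks robust to label noise: A loss correction approach. CVPR, 2017.

[4] L. J. Savage. Elicitation of personal probabilities and expectations. JASA, 1971.

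[5] J. Cid-Sueiro. Proper losses for learning from partial labels. NeurIPS, 2012.

[6] B. van Rooyen, R. Williamson. A theory of learning with corrupted labels. JMLR, 2018.

[7] S. Yoshida, T. Takenouchi, M. Sugiyama. Lower-bounded proper losses for weakly supervised classification. ICML, 2021.

[8] N. Lambert, Y. Shoham. Eliciting truthful answers to multiple-choice questions. EC, 2009.

[9] Y. Liu. Understanding instance-level label noise: Disparate impacts and treatments. ICML, 2021.

[10] D. Donoho, R. Liu. Geometrizing rates of convergence, II and III. Ann. Statist., 1991.

[11] A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. Ann. Statist., 2009.

[12] A. Juditsky, A. Nemirovski. On polyhedral estimation of signals via indirect observations. Electron. J. Stat., 2020.

[13] L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. PTRF, 1993.

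[14] S. Chatterjee. A new perspective on least squares under convex constraint. Ann. Statist., 2014.

[15] R. Williamson, E. Vernet, M. Reid. Composite multiclass losses. JMLR, 2016.

[16] T. Rothvoss. Constructive discrepancy minimization for convex sets. FOCS, 2014.

[17] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. JASA, 1967.

[18] B. Maurey. Some deviation inequalities. GAFA, 1991.

[19] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. IEEE Trans. Inf. Theory, 2020.

---

## Appendix A. Proof of Theorem 4.2

### A.1 Part (a)

Let $G(x)=\max_{p\in\Delta}(-L(p;x))$, a finite convex function. If $p$ minimizes $L(\cdot\,;u)$, the affine minorant $-L(p;\cdot)$ touches $G$ at $u$ and, by consistency, at $p$. Hence $p$ is a foot of $u$.

Conversely, let $G$ be affine on $[p,u]$, and let $p'$ minimize $L(\cdot\,;\frac{p+u}2)$. The minorant $-L(p';\cdot)$ touches $G$ at the midpoint, hence on the whole segment. Touching at $p$ gives $p'=p$ by consistency. Touching at $u$ then shows that $p$ is a minimizer there.

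Finally, suppose a minimizer $p\ne u$ has no $k$ with $p_k=0>u_k$. Then $[p,u]$ contains some $\eta\in\Delta\setminus\{p\}$, and $p$ minimizes $L(\cdot\,;\eta)$. This contradicts consistency. ∎

### A.2 Part (b)

**1. Construction.** Let $B\subset\mathbb A$ be a closed ball whose interior contains $\Delta$ and $u(\Delta)$. For $s\in(0,1)$ put $x^s=c+(x-c)/(1+s)$, and define $G_s$ by $G_s(x^s)=G(x)$. Choose $t=t(s)\in(0,1)$ so that
$$p':=p^s+t(u^s-p^s)\in\Delta\quad\text{for all }p\in\Delta,\ u\in B.$$

Mollify $G_s$, add a small multiple of $|x|^2$, and approximate the result in $C^2(B)$ by a polynomial. This gives a polynomial $F_s$ that is strictly convex on $B$, with $|F_s-G_s|\le st$ there. Define
$$\ell_j(p)=-F_s(p)-\langle\nabla F_s(p),u(e_j)-p\rangle.$$
Then $-L(p;x)=F_s(p)+\langle\nabla F_s(p),x-p\rangle$, so the loss is consistent. As $s\to0$, $F_s\to G$ uniformly on $B$. By convexity, $\nabla F_s$ stays bounded on $\Delta$.

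**2. The optimal value.** Let $u=u(f)$ and $p=D(f)$. Since $F_s$ is convex and $G_s$ is affine on $[p^s,u^s]$,
$$-L(p';u^s)\ge\frac{F_s(p')-(1-t)F_s(p^s)}t\ge G(u)-2s.$$
Thus $\max_{\Delta}(-L(\cdot\,;u))\ge G(u)-o(1)$, uniformly in $f$.

**3. The minimizers.** Take $s_n\to0$, histograms $f_n$ in the compact set, and corresponding memorized predictions $p_n$. Along a subsequence, $f_n\to f$, $p_n\to p$ and $\nabla F_{s_n}(p_n)\to g$. The affine function $G(p)+\langle g,\cdot-p\rangle$ lies below $G$ on $B$. It touches $G$ at $p$ and, by Step 2, at $u(f)$. Hence $p=D(f)$.

The foot relation is closed, so uniqueness also gives $D(f_n)\to D(f)$. The memorized predictions therefore converge to $D$ uniformly. ∎

## Appendix B. Proof of Theorem 4.3

**(a)** Since $T$ is positive, $u^j\notin\Delta$, and Theorem 4.2(a) gives (Z). The functions $A_j=-L(p^j;\cdot)$ give (S).

For the converse, let $F(x)=|x|^2+M\max_iA_i(x)$ with $M\ge0$, and define the affine functions
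$$B_j(x)=MA_j(x)+|x|^2-|x-p^j|^2-\Lambda x_{k(j)}.$$
By (Z), we can choose $\Lambda>0$ with $-\Lambda u^j_{k(j)}>|u^j-p^j|^2$ for all $j$. Then $B_j(u^j)>F(u^j)$. By (S), we can next choose $M$ so that $B_j(u^j)>B_i(u^j)$ for all $i\ne j$.

Let $G=\max(F,B_1,\dots,B_K)$. Then $G=B_j$ near $u^j$. On $\Delta$ we have $B_j(x)\le F(x)-|x-p^j|^2$, and $B_j(p^j)=F(p^j)$. So $p^j$ is the only point of $\Delta$ where $G=B_j$, and it is a foot of $u^j$. If $p$ is any foot of $u^j$, then $G=B_j$ on all of $[p,u^j]$, so $p=p^j$. Theorem 4.2(b) applies.

**(b)** Here $u^j=(1+t)e_j-tc$ for some $t>0$, and $P(Y=j\mid Y^n=j)=1-\rho$. No function of the label has accuracy above $1-\rho$. Every memorized prediction has a zero, hence confidence at least $\frac1{K-1}$. Therefore
$$\mathrm{ECE}\ge\mathbb EC-\mathrm{ACC}\ge\frac1{K-1}-(1-\rho)=\rho-\frac{K-2}{K-1}.$$

For $K\ge3$ and $\beta\in(\frac1{K-1},1)$, let $p^j$ put mass $\beta$ on $j$, zero on $j+1$ (modulo $K$), and equal mass elsewhere. Conditions (Z) and (S) hold with $A_j(x)=x_j$. The approximating losses predict class $j$ on label $j$, and their ECE tends to $|\beta-(1-\rho)|$. Optimizing $\beta$ gives the claim. For $K=2$, use $p^j=e_j$.

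**(c)** We have $L(p;u^j)=(1+t)L(p;e_j)-tL(p;c)$. The first term is uniquely minimized at $e_j$. The function $L(\cdot\,;c)$ is convex and takes the same value at all vertices, so it is maximized at $e_j$. ∎

## Appendix C. Proof of Theorem 4.4

### C.1 The Matrix

Fix a power of two $r\ge4/\varepsilon$ and put $R=r^3$. Let $d$ be a large power of two, and set
$$N=(r+1)d/r,\qquad K=2N,\qquad\theta=1/d.$$
Constants in $O(\cdot)$ depend only on $r$. A final parameter $\tau>0$ will be small depending on $d$ and $\varepsilon$, but not on the loss.

Split $\mathbb R^d$ into coordinate blocks of size $r$. In each block take the $r+1$ unit vertices of a centered regular simplex, and call all these vectors $a_1,\dots,a_N$. Let $U$ be an orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$. Define *long* and *short* vectors
$$v_i=\sqrt{rd}\,a_i,\qquad v_{N+i}=R\,Ua_i\qquad(i\le N).$$
Then $\sum_iv_i=0$ and $\sum_iv_iv_i^\top=\Lambda I$, where $\Lambda=\frac{r+1}r(rd+R^2)\ge K$. Since $|\langle a_i,Ua_j\rangle|\le r/\sqrt d$, for large $d$ we have
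$$|\langle v_i,v_j\rangle|\le|v_i|^2/r\qquad(j\ne i).\tag{1}$$

Identify $\mathbb R^d$ with a subspace $X\subset V$ through the isometry $y\mapsto(\langle y,v_j\rangle/\sqrt\Lambda)_j$. Put
$$b_i=v_i+\theta(e_i-c),\qquad\mathcal C=\operatorname{conv}\{b_i\},$$
and let row $i$ of $T$ be $c+\tau b_i$. For small $\tau$, $T$ is stochastic with positive entries. It is symmetric and positive definite, and $T_{ii}>T_{ij}$ by (1). The simplex $\mathcal C$ has $0$ in its interior relative to $V$, and $|b_i-v_i|\le\theta$.

Write $\Pi$ for orthogonal projections, and define the seminorm $\|n\|=\max_i|\langle n,v_i\rangle|$ on $V$. It satisfies
$$|\Pi_Xn|\le\max_i\langle n,v_i\rangle\le\|n\|\le r\max_i\langle n,v_i\rangle,\tag{2}$$
$$x\in X,\ \|x\|\le1\ \Longrightarrow\ x\in\mathcal C.\tag{3}$$
For the first inequality in (2), some block of $\Pi_Xn$ has norm at least $\sqrt{r/d}\,|\Pi_Xn|$, and its regular simplex has inradius $1/r$. For the last, each $-v_i$ is a sum of $r$ other vectors $v_j$. For (3), use the convex weights $1/K+\langle x,v_j\rangle/(\Lambda+\theta\sqrt\Lambda)$.

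### C.2 Part (a)

Put
$$m_0=\Big\lceil\frac{32\log K}{\varepsilon^2K\tau^2}\Big\rceil,\qquad\sigma=\frac1{\tau\sqrt{Km}},\qquad\xi=\frac{f-T^\top\eta}\tau.$$
As $\tau\to0$ with $d$ fixed, the Lindeberg central limit theorem shows that $\xi/\sigma$ converges in law to a standard Gaussian on $V$, uniformly in $\eta$ and $m\ge m_0$.

Estimate $\eta_i$ by $\langle v_i,f\rangle/(\tau|v_i|^2)$. By (1), the bias is at most $1/r+\theta<\varepsilon/2$. The random error is $\langle v_i,\xi\rangle/|v_i|^2$, and $|v_i|\ge1$. In the Gaussian limit, some coordinate of this error reaches $\varepsilon/2$ in absolute value with probability at most $2Ke^{-\varepsilon^2/(8\sigma^2)}\le2K^{-3}$. This proves (a) for large $d$ and small $\tau$.

### C.3 Convexity Makes the Hessian Nearly Constant

The differential inequality used here is a form of the convexity criterion for proper losses in [15].

View a smooth convex consistent loss as a function of $q=T^\top p\in c+\tau\mathcal C$. Consistency gives $\sum_jq_j\nabla\ell_j(q)=0$. So the strictly convex function $\Phi(q)=-\langle q,\ell(q)\rangle$ has gradient $-\Pi_V\ell(q)$ and is $C^3$. Its Hessian $H(q)$ on $V$ satisfies
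$$\nabla\langle f,\ell(q)\rangle=H(q)(q-f),\tag{4}$$
on the boundary as well, by continuity.

Differentiate (4) with $f=e_j$. Convexity of $\ell_j$ gives $\partial_{e_j-q}H\preceq H$. If $v\in V$ and $|v_j|\le\mu q_j$ for all coordinates $j$, then
$$\pm v=\sum_j(\mu q_j\pm v_j)(e_j-q),$$
with nonnegative coefficients summing to $\mu$. Hence $\pm\partial_vH\preceq\mu H$.

Put $Q=H(c)$. Grönwall's inequality along segments from $c$ gives
$$(1-\omega)Q\preceq H(q)\preceq(1+\omega)Q,\tag{5}$$
where $\omega\to0$ as $\tau\to0$, uniformly over losses. By (5) and strict convexity of $\Phi$, the matrix $Q$ is positive definite. Write $|t|_Q^2=\langle t,Qt\rangle$.

### C.4 Part (b)

Let $Q_X$ be the restriction of $\Pi_XQ$ to $X$. Put $k=\lfloor d/(128R^2)\rfloor$. Let $E$ be the span of the top $k$ eigenvectors of $Q_X$, and let $\lambda$ be its $k$-th largest eigenvalue. The average of $|\Pi_Ev_w|^2$ over the short vectors is $R^2k/d\le1/128$. So at least $K/4$ of them satisfy
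$$|\Pi_Ev_w|\le1/8.\tag{6}$$

Fix such a $w$, and take $\eta=e_w$ and $m\ge m_0$, so that $\sigma\le1$. Suppose that, with probability above $2/3$, some memorized prediction has $p_w>0$. We show that $\sigma=O(d^{-1/2})$. This means $m=\Omega(\tau^{-2})=\Omega(m_0K/\log K)$, which proves (b). We may assume $\sigma\ge d^{-1/2}$, so that $3\theta\le\sigma/8$.

**1. A good event.** By the uniform convergence in C.2, for small $\tau$ we can couple $\xi$ with a standard Gaussian $g$ on $V$ so that $P(|\xi-\sigma g|>\theta)\le0.01$. Let $\mathcal G$ be the event that $|\xi-\sigma g|\le\theta$, that $|g|\le2\sqrt K$, and that some memorized prediction $p$ has $p_w>0$. Then $P(\mathcal G)\ge0.64$.

On $\mathcal G$, put
$$\hat x=\sum_ip_ib_i,\qquad z=b_w+\xi-\hat x,\qquad\hat H=H(c+\tau\hat x).$$
By (4), $\hat x$ maximizes $\langle\hat Hz,\cdot\rangle$ over $\mathcal C$. Since $p_w>0$, so does $b_w$.

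Let $x_0$ be the point of $\mathcal C/2$ nearest to $b_w$ in the norm $|\cdot|_Q$. Define the deterministic objects $t_0=x_0-b_w$ and $\mathcal T=t_0+\mathcal C/2\subset\mathcal C-b_w$. On $\mathcal G$,
$$\langle\hat Hz,t\rangle\le0\qquad\text{for all }t\in\mathcal T.\tag{7}$$

**2. Replacing $\hat H$ by $Q$.** Let $r_0>0$ be the radius of a ball about $0$ contained in $\mathcal C/2$. By (7),
$$r_0|\hat Hz|\le-\langle\hat Hz,t_0\rangle\le|z|_{\hat H}|t_0|_{\hat H}.$$
Since $|z|_{\hat H}^2\le|z||\hat Hz|$, it follows that $|z|_{\hat H}\le|z||t_0|_{\hat H}/r_0$. On $\mathcal G$, $|z|$ is bounded in terms of $d$ and $r$. So $|z|_Q\le M|t_0|_Q$, with $M$ independent of $\tau$ and the loss.

Take $\tau$ so small that $\omega M\le1$. Then (5) and (7) give $\langle Qt,z\rangle\le|t_0|_Q|t|_Q$. Put
$$\Gamma(t)=\|Qt\|+|t_0|_Q|t|_Q.$$
From $\sigma g=z+(\hat x-b_w)-(\xi-\sigma g)$ we obtain
$$\sigma\langle Qt,g\rangle\le2\Gamma(t)+3\theta|Qt|\qquad\text{on }\mathcal G,\text{ for all }t\in\mathcal T.$$

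For fixed $t$, the event $\langle Qt,g\rangle\ge|Qt|/4$ has probability above $0.4$, so it meets $\mathcal G$. This yields the deterministic bound
$$\sigma|Qt|\le16\,\Gamma(t)\qquad\text{for all }t\in\mathcal T.\tag{8}$$
Substituting back,
$$\sigma\langle Qt,g\rangle\le4\,\Gamma(t)\qquad\text{on }\mathcal G,\text{ for all }t\in\mathcal T.\tag{9}$$

**3. Bounding $t_0$.** Put $n_0=Qt_0$ and $a=\max_i\langle-n_0,v_i\rangle$. By (2), $|\Pi_Xn_0|\le a$ and $\|n_0\|\le ra$. Since $x_0$ minimizes $\langle n_0,\cdot\rangle$ over $\mathcal C/2$,
$$\langle n_0,x_0\rangle\le(-a+\theta|n_0|)/2.$$
Split $v_w$ into its parts in $E$ and in $X\cap E^\perp$. The second has $Q$-norm at most $R\sqrt\lambda$. By (6),
$$-\langle n_0,b_w\rangle\le\theta|n_0|+a/8+R\sqrt\lambda\,|t_0|_Q.$$
Adding the two bounds gives
$$|t_0|_Q^2\le-\tfrac38a+\tfrac32\theta|n_0|+R\sqrt\lambda\,|t_0|_Q.$$
By (8), for large $d$,
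$$\tfrac32\theta|n_0|\le24d^{-1/2}\big(ra+|t_0|_Q^2\big)\le a/8+|t_0|_Q^2/2.$$
Hence $|t_0|_Q^2/2+a/4\le R\sqrt\lambda\,|t_0|_Q$, and so
$$|t_0|_Q\le2R\sqrt\lambda,\qquad\|n_0\|\le2rR^2\lambda.\tag{10}$$

**4. A direction aligned with the noise.** We project a Gaussian onto an intersection of slabs, an idea taken from Rothvoss [16]. Let
$$S=\{y\in E:\ \|y\|\le A\sqrt d,\ \ \|\lambda Q_X^{-1}y\|\le A\sqrt d\}.$$
The map $\lambda Q_X^{-1}$ is a contraction on $E$, and $|v_i|\le\sqrt{rd}$. So $S$ is an intersection of $2K$ symmetric slabs, each of half-width at least $A/\sqrt r$. The standard Gaussian measure $\gamma(S)$ of such an intersection is at least the product of the measures of the slabs [17]. Since $K=O(k)$, a large constant $A=A(r)$ gives $\gamma(S)\ge e^{-k/100}$.

For $g_E=\Pi_Eg$, Gaussian concentration [18] states that $P(\operatorname{dist}(g_E,S)\ge s)\le e^{-s^2/4}/\gamma(S)$. Let $y$ be the point of $S$ nearest to $g_E$. With probability tending to $1$ as $d\to\infty$, we have $|g_E-y|\le\sqrt k/2$ and $|g_E|\ge0.9\sqrt k$. In that case
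$$\langle y,g\rangle\ge|g_E|\big(|g_E|-\sqrt k/2\big)\ge k/4.$$

**5. Conclusion.** Put $x=\lambda Q_X^{-1}y/(2A\sqrt d)$ and $t=t_0+x$. Then $\|x\|\le\frac12$, so $t\in\mathcal T$ by (3). Also $\|Qx\|\le\lambda/2$, and $|x|_Q^2\le|x||Q_Xx|\le\lambda/4$ by (2). With (10), this gives $\Gamma(t_0),\Gamma(t)=O(\lambda)$. By (8), $\sigma|n_0|$ and $\sigma|Qx|$ are then $O(\lambda)$. Now
$$\sigma\langle Qt,g\rangle=\frac{\sigma\lambda\langle y,g\rangle}{2A\sqrt d}+\sigma\langle n_0,g\rangle+\sigma\langle Qx,g-\Pi_Xg\rangle.$$
Since $x$ is independent of $g-\Pi_Xg$, the last two terms have mean zero and variance $O(\lambda^2)$. With probability at least $0.9$, the right side is therefore at least $\sigma\lambda k/(8A\sqrt d)-O(\lambda)$.

This event meets $\mathcal G$, where (9) bounds the left side by $O(\lambda)$. Hence $\sigma=O(\sqrt d/k)=O(d^{-1/2})$. ∎

## Appendix D. Proof of Theorem 4.5

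### D.1 A Two-Point Bound

Write $q=T^\top\eta$ and $q'=T^\top\eta'$. Let $B=\sum_j\sqrt{q_jq'_j}$, and put $\lambda_0=m_0^{-1}\log\frac1{4\delta}$.

If $\|\eta-\eta'\|_\infty\ge2\varepsilon$, the assumed estimator yields a test between them with both errors at most $\delta$. Cauchy–Schwarz on its two decision regions gives $B^{m_0}\le2\sqrt\delta$. That is,
$$\|\eta-\eta'\|_\infty\ge2\varepsilon\ \Longrightarrow\ -2\log B\ge\lambda_0.\tag{11}$$
The pair $e_1$, $(e_1+e_2)/2$ has $B\ge2^{-1/2}$, so $\lambda_0\le\log2$.

### D.2 Part (a)

**1. Affine statistics.** This step follows Juditsky and Nemirovski [11]. Put $\mu=2\varepsilon/\lambda_0$. The function $-2\log B$ is convex, nonnegative, and zero when $\eta=\eta'$. Shrinking any pair farther apart than $2\varepsilon$ to that distance and applying (11), we get
$$\eta_k-\eta'_k+2\mu\log B\le2\varepsilon\qquad\text{for all }\eta,\eta',k.$$

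For $\phi\in\mathbb R^K$, consider
$$J_k(\phi;\eta,\eta')=\eta_k-\eta'_k+\mu\log\langle q,e^{-\phi}\rangle+\mu\log\langle q',e^{\phi}\rangle.$$
It is convex in $\phi$ and concave in $(\eta,\eta')$. At $\phi=\frac12\log(q/q')$ it is at most $2\varepsilon$. By Sion's minimax theorem, there is a single $\phi_k$ with
$$J_k(\phi_k;\eta,\eta')\le\varepsilon_1:=(2+\kappa/5)\varepsilon\qquad\text{for all }\eta,\eta'.\tag{12}$$
Let $\mathcal N(z)=\mu\max_k|\langle\phi_k,T^\top z\rangle|$. Jensen's inequality in (12) gives
$$\|p-\eta\|_\infty\le\varepsilon_1+\mathcal N(p-\eta)\qquad(p,\eta\in\Delta).\tag{13}$$

**2. Concentration.** Let $W=\phi_k(Y^n)-\langle\phi_k,q\rangle$. Setting $\eta'=\eta$ in (12) gives $\mathbb Ee^W\,\mathbb Ee^{-W}\le e^{1.1\lambda_0}$. Both factors are at least $1$, so
$$\mathbb E(e^W+e^{-W}-2)\le e^{1.1\lambda_0}-1\le2\lambda_0.$$
For $|t|\le1$ we have $e^{tw}-1-tw\le t^2(e^w+e^{-w}-2)$. Hence $\mathbb Ee^{tW}\le e^{2\lambda_0t^2}$. Chernoff's bound with $t=\pm\kappa/40$ and a union bound give
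$$P\big(\mathcal N(u(f)-\eta)\ge\kappa\varepsilon/5\big)\le2Ke^{-m\lambda_0\kappa^2/800}\le2K(4\delta)^2\le\delta.\tag{14}$$

**3. Minimum distance is attainable.** For $\alpha>0$ let $\Psi=\mathcal N+\alpha|\cdot|$, and define the convex function
$$G(u)=\min_{p\in\Delta}\Big[\Psi(u-p)+\frac\alpha2|p|^2\Big].$$
Let $D$ be the unique minimizer for a given $u$. Since $|p|^2/2$ is $1$-Lipschitz on $\Delta$, we have $G(p)=\frac\alpha2|p|^2$ there.

For $x=D+t(u-D)$ with $t\in[0,1]$, the candidate $D$ gives $G(x)\le t\Psi(u-D)+\frac\alpha2|D|^2$. The reverse inequality follows from $G(u)\le G(x)+\Psi(u-x)$. So $D$ is a foot of $u$.

If $p$ is any foot of $u$, the candidate $(p+D)/2$ gives
$$\frac{\Psi(u-D)}2+\frac\alpha4\big(|p|^2+|D|^2\big)=G\Big(\frac{p+u}2\Big)\le\frac{\Psi(u-D)}2+\frac\alpha2\Big|\frac{p+D}2\Big|^2.$$
Strict convexity forces $p=D$. By Theorem 4.2(b), the map from $f$ to the minimizer for $u(f)$ is attainable on all of $\Delta$.

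**4. The error.** Comparing $D$ with the candidate $\eta$,
$$\mathcal N(u-D)\le\mathcal N(u-\eta)+\alpha\big(|u-\eta|+\tfrac12\big).$$
Choose $\alpha$ so that the last term is at most $\kappa\varepsilon/5$ for all $f$ and $\eta$. Outside the event in (14), inequality (13) gives $\|D-\eta\|_\infty\le(2+4\kappa/5)\varepsilon$. Finally, take a consistent polynomial loss whose memorized predictions are within $\kappa\varepsilon/10$ of $D$. ∎

### D.3 Part (b)

FC minimizes $\mathrm{KL}(f\|T^\top p)$. Its fit $\hat q=T^\top\hat p$ therefore has $\mathrm{KL}(f\|\hat q)\le\mathrm{KL}(f\|q)$. The squared Hellinger distance $2(1-B)$ is at most the KL divergence, so the triangle inequality gives
$$2\big(1-B(\hat q,q)\big)\le4\,\mathrm{KL}(f\|q).$$
If $\|\hat p-\eta\|_\infty\ge2\varepsilon$, then by (11) the left side is at least $2(1-e^{-\lambda_0/2})\ge\lambda_0/2$.

Agrawal [19, Theorem I.3] proves that $\mathbb Ee^{t\,\mathrm{KL}(f\|q)}\le(1-t/m)^{-(K-1)}$ for $0\le t<m$. With $t=m/2$, the failure probability is at most $2^{K-1}e^{-m\lambda_0/16}$. For $m\ge32m_0K/\log K$ this is at most $2^{K-1}(4\delta)^{2K/\log K}$, which is at most $\delta$ because $4\delta\le\frac1{8K}$. ∎

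### D.4 Part (c)

Let $K\ge6$ be even. Let $s\in\mathbb R^K$ equal $+1$ on the first half $I_+$ of the classes and $-1$ on the second half $I_-$. For $\theta\in(0,1)$ put
$$T=\frac12\Big(I+\frac{\mathbf 1\mathbf 1^\top-(1-\theta)ss^\top}K\Big).$$

**1. An estimator with error near $1/K$.** Define
$$M(x)=x+\frac s2\Big(\min_{i\in I_-}x_i-\min_{i\in I_+}x_i\Big).$$
This map is Lipschitz and is unchanged by adding multiples of $s$ to $x$. On $\Delta$ it satisfies $\|M(\eta)-\eta\|_\infty\le1/K$. The mean of $2f-c$ differs from $\eta$ by a multiple of $s$. So for any $\varepsilon>1/K$, Hoeffding's inequality shows that $M(2f-c)$ is $(\varepsilon,\delta)$-accurate with some $m_0$ that does not depend on $\theta$.

**2. Every consistent loss errs by $2/K$.** Fix $m$, let $\eta$ be uniform on $I_+$, and let $\theta\to0$. Each label falls in $I_+$ with probability tending to $1/2$. So $\langle s,f\rangle\le-1/m$ has limiting probability at least $1/4>\delta$.

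The eigenvalue of $T$ on $s$ is $\theta/2$, and its other eigenvalues are at least $1/2$. On the event above, for small $\theta$, the negative coordinates of $u(f)$ are therefore exactly those in $I_+$. By Theorem 4.2(a), every memorized prediction of every consistent loss has a zero in $I_+$, and so has error at least $2/K$.

Taking $\varepsilon$ close to $1/K$ proves (c). ∎
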